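\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\CondG}{\operatorname{CondG}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}
\title{Sharp trade-offs between step accuracy and inner tolerance\\ in the inexact Newton-like conditional gradient method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inexact Newton-like conditional gradient method takes an approximate Newton step, of relative error at most $q$, and restores feasibility by Frank--Wolfe iterations stopped at a relative tolerance $\theta$. We find the optimal form of its local convergence theorem, in dimension at least two and for all accuracy parameters that admit the exact Jacobian. We determine the largest range of tolerances that guarantees strictly decreasing errors, the best asymptotic factor and, for H\"older and Smale majorants, the largest radius of strict decrease. The lower bounds hold for the Frank--Wolfe procedure itself, on polygons. We then ask for convergence alone, in a ball independent of the constraint set, when either the Jacobian or the linear solve is inexact. For $q\ge 3/5$ the threshold is unchanged, because the method can cycle on a polytope in $\R^3$. For $0<q<1/35$ it is strictly larger and equals $1/(1+q)$, which no analysis based only on the inner stopping test can show. For intermediate $q$ we only bound this second threshold.
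\end{abstract}

\noindent{\bf Keywords:} constrained nonlinear systems; inexact Newton-like method; conditional gradient method; majorant condition; lower bounds.

\section{Introduction}

Given an open set $\Omega\subset\R^n$, a continuously differentiable map $F:\Omega\to\R^n$ and a compact convex set $C\subset\Omega$, we are concerned with the problem
\begin{equation}\label{eq:p}
F(x)=0,\qquad x\in C.
\end{equation}
The inexact Newton-like conditional gradient (INL-CondG) method of Gon\c calves and Oliveira \cite{GO} commits three errors at each iteration. It approximates the Jacobian, with accuracy parameters $\omega_1,\omega_2$. It solves the linear system up to a scaled relative residual $\vartheta$. Finally, it replaces the projection onto $C$ by conditional gradient (CondG) iterations \cite{FW}, stopped at a relative tolerance $\theta_k$. Let $q=\omega_1\vartheta+\omega_2<1$. Theorem~1 of \cite{GO} shows that if
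\begin{equation}\label{eq:old}
\sup_k\theta_k<\frac12\left(\frac{1-q}{\omega_1(1+\vartheta)}\right)^2,
\end{equation}
then the errors decrease strictly to zero in a ball whose radius does not depend on $C$. The asymptotic factor is at most $q+\omega_1(1+\vartheta)(2\tilde\theta)^{1/2}$, where $\tilde\theta=\limsup_k\theta_k$.

That theorem joins the analysis of inexact Newton-like methods in \cite{FG,Morini} to that of the Newton-CondG method in \cite{GM}. Inexact projections of the same kind have since been used for generalized and nonsmooth equations \cite{OF,OFS}, in a globalized method \cite{GO2} and in Levenberg--Marquardt methods \cite{GGO}. For instance, \cite{OF} requires $\theta<1/2$ and a forcing term below a multiple of $(1-\sqrt{2\theta})/(1+\sqrt{2\theta})$. These local analyses use the inner procedure only through its stopping test. As for lower bounds, the radius of the exact unconstrained Newton method is known to be optimal, by a cycle of length two \cite{Ferreira}. Lower bounds for conditional gradient methods, such as \cite{CC,GL,Halbey}, count oracle calls, and do not describe where a stopped run can end.

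Our goal is to find how far \eqref{eq:old}, the factor and the radius can be improved. A bad point that passes the stopping test is not enough for a lower bound, since the CondG procedure may never return it. We prove a sharp estimate for the points that pass the test, and we construct polygons whose vertices steer the procedure arbitrarily close to equality. This gives the optimal form of \cite[Theorem~1]{GO} whenever $\omega_1\ge1$ and $n\ge2$. Optimality of the radius requires a regularity property of the majorant function, which holds in both applications treated in \cite{GO}. For the inexact Newton method, and for the Newton-like method with $\omega_1=1+\omega_2$, the right-hand side of \eqref{eq:old} is replaced by
\begin{equation}\label{eq:formula}
\theta_*=\min_{0\le a\le q}\frac{1-a^2-\sqrt{(1-a^2)(q^2-a^2)}}{1+2a+q^2}.
\end{equation}

For these two subclasses we also ask whether convergence survives after monotonicity is lost. The answer depends on $q$. If $q\ge3/5$, it does not: the method can cycle at $\theta=\theta_*$. If $0<q<1/35$, the method converges up to the larger tolerance $1/(1+q)$, at which it can stop moving altogether. An arbitrary inner solver with the same stopping test can already cycle at $\theta_*$. Thus the CondG procedure is as bad as such a solver over one outer iteration, but for small $q$ it is strictly better over many.

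Subsection~\ref{sec:not} fixes the assumptions. Section~\ref{sec:main} recalls the method and states the results, whose proofs occupy Sections~\ref{sec:up}--\ref{sec:conv}. Some open questions close the paper.

\subsection{Notation and basic assumptions}\label{sec:not}

Norms are Euclidean or the induced operator norms, $B(x,\delta)$ is an open ball, and $\alpha_+=\max\{\alpha,0\}$. A polygon is the convex hull of finitely many coplanar points. Throughout, $n\ge2$, $x_*\in C$, $F(x_*)=0$ and $F'(x_*)$ is invertible. We fix a continuously differentiable $f:[0,R)\to\R$ with $f(0)=0$, $f'(0)=-1$ and $f'$ strictly increasing, and put
\[
\kappa=\sup\{t\in[0,R):B(x_*,t)\subset\Omega\},\qquad \nu=\sup\{t\in[0,R):f'(t)<0\}.
\]
As in \cite{GO}, we assume the majorant condition
\begin{equation}\label{eq:maj}
\|F'(x_*)^{-1}[F'(x)-F'(x_*+\tau(x-x_*))]\|\le f'(\|x-x_*\|)-f'(\tau\|x-x_*\|)
\end{equation}
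for $x\in B(x_*,\kappa)$ and $\tau\in[0,1]$. The accuracy parameters satisfy
\[
\omega_1\ge1,\qquad \omega_2\ge0,\qquad \vartheta\ge0,\qquad q:=\omega_1\vartheta+\omega_2<1.
\]
The inequality $\omega_1\ge1$, which \cite{GO} does not impose, says that the exact Jacobian is an admissible approximation. In all proofs and examples we take $x_*=0$.

\section{The method and its sharp local convergence analysis}\label{sec:main}

We begin with the method of \cite{GO} and its inner procedure.

\medskip\noindent
\fbox{\begin{minipage}{0.97\textwidth}
{\bf INL-CondG method.} Start from $x_0\in C$. For $k=0,1,\dots$, as long as $F(x_k)\ne0$:
\begin{description}
\item[Step 1.] Select an invertible $M_k$ and find $s_k,r_k$ with $M_ks_k=-F(x_k)+r_k$. Put $y_k=x_k+s_k$.
\item[Step 2.] Put $x_{k+1}=\CondG(y_k,x_k,\theta_k\|s_k\|^2)$.
\end{description}
{\bf Procedure $\CondG(y,x,\varepsilon)$.} Start from $z_1=x$. For $j=1,2,\dots$:
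\begin{description}
\item[P1.] Obtain from the oracle a point $u_j$ attaining the gap $g_j=\max_{u\in C}\ip{y-z_j}{u-z_j}$.
\item[P2.] If $g_j\le\varepsilon$, return $z_j$. Otherwise put $z_{j+1}=z_j+\alpha_j(u_j-z_j)$, where $\alpha_j=\min\{1,g_j/\|u_j-z_j\|^2\}$.
\end{description}
\end{minipage}}
\medskip

By a \emph{run} we mean a sequence generated by the method in which, for some invertible matrices $P_k$ and scalars $\eta_k\ge0$,
\begin{equation}\label{eq:acc}
\begin{gathered}
\|M_k^{-1}F'(x_k)\|\le\omega_1,\qquad \|M_k^{-1}F'(x_k)-I\|\le\omega_2,\\
\|P_kr_k\|\le\eta_k\|P_kF(x_k)\|,\qquad \eta_k\operatorname{cond}(P_kF'(x_k))\le\vartheta.
\end{gathered}
\end{equation}
It is a \emph{$\theta$-run} if $0\le\theta_k\le\theta$ for all $k$. Every call of the procedure is assumed to terminate, which is automatic when $\theta_k>0$. We write $t_k=\|x_k-x_*\|$. A run that reaches $x_*$ counts as convergent, and statements about limits refer to infinite runs. In our examples the oracle returns vertices.

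Fix a unit vector $e\in\R^n$. For $t\in[0,\nu)$, define
\begin{equation}\label{eq:W}
W_t=\Big\{w\in\R^n:\ \|w\|\le\int_0^1\|\tau e-w\|\,df'(\tau t)\Big\},
\end{equation}
with a Stieltjes integral in $\tau$, so that $W_0=\{0\}$. Let $Y_t$ be the set of points $y=e-v$ such that, for some $w\in W_t$ and $p\in\R^n$,
\begin{equation}\label{eq:Y}
\|p-(e-w)\|\le\vartheta\|e-w\|,\qquad \|v\|\le\omega_1\|p\|,\qquad \|v-p\|\le\omega_2\|p\|.
\end{equation}
When $x_k-x_*=te$, these sets describe, in units of $t$, the errors of the exact Newton point and of $y_k$. For $y\in\R^n$ and $\theta\ge0$, put
\begin{equation}\label{eq:Phi}
a=(-\ip{y}{e})_+,\quad b=\|y+ae\|,\quad h=\frac{b+\sqrt{b^2+4\theta\|y-e\|^2}}2,\quad \Phi(y,\theta)=\sqrt{a^2+h^2}.
\end{equation}
Note that $a^2+b^2=\|y\|^2$, $h\ge b$ and $h(h-b)=\theta\|y-e\|^2$. Finally, let
\begin{gather}
Q(t,\theta)=\max_{y\in Y_t}\Phi(y,\theta),\qquad
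\theta_*=\min_{y\in Y_0}\frac{1-a^2-b\sqrt{1-a^2}}{\|y-e\|^2},\label{eq:Q}\\
\rho_*(\theta)=\sup\{\delta\in[0,\nu]:\ Q(t,\theta)<1\text{ for all }t\in[0,\delta)\}.\nonumber
\end{gather}
These quantities do not depend on $e$. Lemma~\ref{lem:Y} below shows that they are well defined and that $0<\theta_*\le1$.

\begin{theorem}\label{th:up}
The radius $\rho_*(\theta)$ is positive if and only if $\theta<\theta_*$. In that case, every $\theta$-run with $0<t_0<\min\{\kappa,\rho_*(\theta)\}$ converges to $x_*$ and satisfies
\begin{equation}\label{eq:rate}
t_{k+1}\le Q(t_k,\theta_k)\,t_k<t_k,\qquad \limsup_{k\to\infty}\frac{t_{k+1}}{t_k}\le Q(0,\tilde\theta),
\end{equation}
where $\tilde\theta=\limsup_k\theta_k$.
\end{theorem}

The next theorem gives the matching lower bounds.

\begin{theorem}\label{th:low}
Let $0<\theta<1$.
\begin{itemize}
\item[a)] For every $\lambda<Q(0,\theta)$ there is a polygon $C$ on which the system $F(x)=x$ has convergent $\theta$-runs, starting arbitrarily close to $x_*=0$, with $\limsup_k t_{k+1}/t_k>\lambda$. In particular, if $\theta>\theta_*$, the error can increase infinitely often.
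\item[b)] Suppose that $f''$ exists and is continuous and positive on $(0,R)$. For every $t\in(0,\nu)$ and $\lambda<Q(t,\theta)$, there are a smooth $F:\R^n\to\R^n$ satisfying \eqref{eq:maj}, a polygon $C$ and an iteration satisfying \eqref{eq:acc} with $\theta_0=\theta$, $t_0=t$ and $t_1>\lambda t_0$.
\item[c)] If, in addition, $tf''(t)$ is strictly increasing, then $t_1>t_0=t$ occurs for every $t\in(\rho_*(\theta),\nu)$.
\end{itemize}
\end{theorem}

\begin{remark}
The hypotheses of b) and c) hold for $f(t)=Kt^{p+1}/(p+1)-t$ and for $f(t)=t/(1-\gamma t)-2t$, the H\"older and Smale majorants of \cite{GO}. Optimality is meant within the class \eqref{eq:maj}; the maps constructed in b) need not be analytic.
\end{remark}

\begin{remark}
Since $\Phi(y,\theta)\le\|y\|+\sqrt\theta\|y-e\|$, the bounds \eqref{eq:Ybound} below show that Theorem~\ref{th:up} contains the tolerance range, radius and asymptotic factor of \cite{GO}, even with $\sqrt{2\theta}$ replaced by $\sqrt\theta$. Also $\Phi(y,\theta)^2\le\|y\|^2+2\theta\|y-e\|^2$. This weaker estimate appears inside the proof of \cite[Lemma~4]{GM}, and would already give the sufficient condition $\theta<(1-q)/(2+2q)$.
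\end{remark}

The threshold becomes explicit when only one source of error is present in Step~1, that is, when
\begin{equation}\label{eq:pure}
(\omega_1,\omega_2,\vartheta)=(1,0,q)\qquad\text{or}\qquad(\omega_1,\omega_2,\vartheta)=(1+q,q,0).
\end{equation}
The first choice is the inexact Newton method. The second is the Newton-like method subject only to $\|M_k^{-1}F'(x_k)-I\|\le q$.

\begin{corollary}\label{cor}
Under \eqref{eq:pure}, $\theta_*$ is given by \eqref{eq:formula}, and
\[
\frac{1-q}{(1+q)^2}\le\theta_*\le\frac{1-q}{1+q}.
\]
Moreover, $\theta_*=1-\sqrt5\,q+O(q^2)$ as $q\to0$, and $\theta_*\sim(1-q)/4$ as $q\to1$.
\end{corollary}

\begin{proof}
In both cases $Y_0=\{y:\|y\|\le q\}$. If $\ip ye>0$, replacing $y$ by a vector of the same norm orthogonal to $e$ lowers the quotient in \eqref{eq:Q}. If $\ip ye\le0$, then $\|y-e\|^2=(1+a)^2+b^2$ and the quotient decreases with $b$. Hence we may take $b=\sqrt{q^2-a^2}$, which gives \eqref{eq:formula}.

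With $c=\sqrt{1-a^2}$, the numerator in \eqref{eq:formula} is $(1-q^2)c/(c+b)$. It is at least $1-q$ because $b\le qc$, and this gives the lower bound. The upper bound is the value at $a=q$. As $q\to0$, the quotient is $1-2a-b+O(q^2)$, and the maximum of $2a+b$ is $\sqrt5\,q$. As $q\to1$ with $a<1$ fixed, the quotient divided by $1-q$ tends to $1/(2+2a)$. Letting $a\to1$ and using the lower bound completes the proof.
\end{proof}

We now drop the requirement that the errors decrease.

\begin{theorem}\label{th:conv}
\begin{itemize}
\item[a)] If $q<1/35$ and $\theta<1/(1+q)$, there is $\sigma>0$, depending only on $f$, $\kappa$, $\omega_1$, $\omega_2$, $\vartheta$ and $\theta$, such that every $\theta$-run with $t_0<\sigma$ converges R-linearly to $x_*$.
\item[b)] Under \eqref{eq:pure}, with $F(x)=x$, $C=\conv\{0,e\}$ and $\theta_k\equiv1/(1+q)$, there is a constant run from every $x_0\in C\setminus\{0\}$.
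\item[c)] Under \eqref{eq:pure}, let $q\ge3/5$ and $\theta_k\equiv\theta_*$. For every $t>0$ there is a polytope $C\subset\R^3$, the convex hull of five points, on which the system $F(x)=x$ has a run of period two with $t_k\equiv t$.
\end{itemize}
\end{theorem}

\begin{remark}
Assume \eqref{eq:pure} and $n\ge3$. Let $\Theta$ be the supremum of those $\theta$ for which all $\theta$-runs converge to $x_*$ from a ball whose radius is independent of $C$. Theorems~\ref{th:up} and~\ref{th:conv} give $\theta_*\le\Theta\le1/(1+q)$, and
\[
\Theta=\frac1{1+q}>\theta_*\quad\text{if }0<q<\frac1{35},\qquad\qquad
\Theta=\theta_*<\frac1{1+q}\quad\text{if }\frac35\le q<1.
\]
\end{remark}

\begin{remark}
Part a) cannot be deduced from the stopping test alone. Assume \eqref{eq:pure}, let $a$ attain \eqref{eq:formula}, and put $b=\sqrt{q^2-a^2}$ and $c=\sqrt{1-a^2}$. Take $x=(1,0)$, $y=(-a,b)$, $z=(-a,c)$ and $C=\conv\{0,x,z\}$. Then
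\[
\max_{u\in C}\ip{y-z}{u-z}=c(c-b)=\theta_*\|y-x\|^2,
\]
so $z$ passes the test. The reflection exchanging $x$ and $z$ preserves $C$. Hence an inner solver bound only by the test may alternate between $x$ and $z$ forever, for every $q$.
\end{remark}

\section{Proof of Theorem~\ref{th:up}}\label{sec:up}

We first study the sets $Y_t$ and relate them to Step~1. We then estimate the output of Step~2. Let $\chi(t)=f(t)/(tf'(t))-1$ for $t\in(0,\nu)$ and $\chi(0)=0$. This function is continuous on $[0,\nu)$.

\begin{lemma}\label{lem:Y}
Let $t\in[0,\nu)$, and let $y=e-v\in Y_t$ arise from $w$ and $p$ as in \eqref{eq:Y}. Then $y\ne e$, and there is an invertible matrix $T$ with $Tp=v$, $\|T\|\le\omega_1$ and $\|T-I\|\le\omega_2$. Moreover,
\begin{equation}\label{eq:Ybound}
\|y\|\le q+\omega_1(1+\vartheta)\chi(t),\qquad \|y-e\|\le\omega_1(1+\vartheta)(1+\chi(t)).
\end{equation}
Each $Y_t$ is compact and contains $0$, and $Q$ is upper semicontinuous.
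\end{lemma}

\begin{proof}
The measure $df'(\tau t)$ has mass $1+f'(t)<1$ and, for $t>0$, first moment $f'(t)-f(t)/t$. The first fact shows that $e\notin W_t$. Both facts and the triangle inequality give $\|w\|\le\chi(t)$. Since $\vartheta,\omega_2<1$, the vectors $p$ and $v$ are nonzero.

Identify a two-dimensional subspace containing $p$ and $v$ with $\mathbb C$. Let $T$ be multiplication by $v/p$ on this subspace and by $\operatorname{Re}(v/p)$ on its orthogonal complement. Then $T$ has the stated properties. The bounds \eqref{eq:Ybound} follow from $y-e=-Tp$ and
\[
y=(I-T)e+Tw+T(e-w-p).
\]

The choice $w=0$, $p=v=e$ gives $0\in Y_t$. The integral in \eqref{eq:W} is $1$-Lipschitz in $w$, and integration by parts shows that it is continuous in $t$. Thus $t\mapsto Y_t$ is locally bounded and has a closed graph. The remaining claims follow because $\Phi$ is continuous.
\end{proof}

\begin{lemma}\label{lem:step}
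Let $x_k=te$ with $0<t<\min\{\kappa,\nu\}$, and put $J(\tau)=F'(0)^{-1}F'(\tau x_k)$. Then $F'(x_k)$ is invertible, and $w=e-F'(x_k)^{-1}F(x_k)/t$ is the unique solution of
\begin{equation}\label{eq:w}
w=\int_0^1 dJ(\tau)\,(\tau e-w).
\end{equation}
It belongs to $W_t$. The points $y_k$ allowed by \eqref{eq:acc} are exactly the points $t(e-v)$ such that \eqref{eq:Y} holds for this $w$ and some $p$.
\end{lemma}

\begin{proof}
By \eqref{eq:maj}, $\|J(\tau)-J(\tau')\|\le f'(\tau t)-f'(\tau't)$ for $\tau'\le\tau$. Since $J(0)=I$ and $1+f'(t)<1$, the matrix $J(1)$ is invertible. The definition of $w$ is equivalent to
\[
J(1)w=J(1)e-\int_0^1J(\tau)e\,d\tau=\int_0^1\tau\,dJ(\tau)\,e,
\]
which is \eqref{eq:w}. Taking norms in \eqref{eq:w} gives $w\in W_t$.

Suppose that \eqref{eq:acc} holds. Then
\[
\|F'(x_k)^{-1}r_k\|\le\eta_k\|(P_kF'(x_k))^{-1}\|\,\|P_kF(x_k)\|\le\vartheta\|F'(x_k)^{-1}F(x_k)\|.
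\]
Hence $p=F'(x_k)^{-1}(F(x_k)-r_k)/t$ and $v=M_k^{-1}F'(x_k)p$ satisfy \eqref{eq:Y}, and $s_k=-tv$.

Conversely, given $p$ and $v$, take $T$ from Lemma~\ref{lem:Y} and set
\[
M_k=F'(x_k)T^{-1},\quad r_k=F(x_k)-tF'(x_k)p,\quad P_k=F'(x_k)^{-1},\quad \eta_k=\vartheta.
\]
Then \eqref{eq:acc} holds and $s_k=-tv$.
\end{proof}

The following estimate applies the stopping test at a suitable point between the solution and the current iterate.

\begin{lemma}\label{lem:test}
If $0,e\in C$, $\|y\|\le1$ and $z=\CondG(y,e,\theta\|y-e\|^2)$, then $\|z\|\le\Phi(y,\theta)$.
\end{lemma}

\begin{proof}
Use the notation \eqref{eq:Phi}, and write $\Phi=\Phi(y,\theta)$. Put $\mu=b/h$, with $\mu=1$ if $h=0$. The point $u=(1-\mu)ae$ lies in $C$, and
\[
\|y+u\|=\mu\Phi,\qquad \ip yu=-(1-\mu)a^2,\qquad \theta\|y-e\|^2=(1-\mu)h^2.
\]
The stopping test therefore gives
\[
(1-\mu)h^2\ge\ip{z-y}{z-u}\ge\|z\|^2-\mu\Phi\|z\|-(1-\mu)a^2.
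\]
This reads $(\|z\|-\Phi)(\|z\|+(1-\mu)\Phi)\le0$, so $\|z\|\le\Phi$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:up}]
For $y\in Y_0$ we have $\|y\|\le q<1$, so $c=\sqrt{1-a^2}$ exceeds $b$. Thus $\Phi(y,\theta)<1$ is equivalent to $h<c$, and hence to $\theta\|y-e\|^2<c(c-b)$. It follows that $Q(0,\theta)<1$ exactly when $\theta<\theta_*$. Upper semicontinuity of $Q$ gives the first assertion.

Let $0<t_k<\min\{\kappa,\rho_*(\theta)\}$ and take $e=x_k/t_k$. By Lemma~\ref{lem:step}, $y_k/t_k\in Y_{t_k}$, so $\|y_k\|/t_k\le Q(t_k,\theta)<1$. The procedure commutes with dilations, and $Q$ is nondecreasing in its second argument. Lemma~\ref{lem:test}, applied on $C/t_k$, now yields the first part of \eqref{eq:rate}. By induction it holds for all $k$.

Let $t_\infty=\lim t_k$. Upper semicontinuity gives $\limsup t_{k+1}/t_k\le Q(t_\infty,\tilde\theta)<1$. Hence $t_\infty=0$, and the second part of \eqref{eq:rate} follows.
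\end{proof}

\section{Proof of Theorem~\ref{th:low}}\label{sec:low}

We first construct polygons on which Lemma~\ref{lem:test} is nearly an equality, and then maps $F$ that realize a dense subset of $W_t$. Since $\alpha_j\|u_j-z_j\|^2\le g_j$, every inner step satisfies
\begin{equation}\label{eq:descent}
\|z_j-y\|^2-\|z_{j+1}-y\|^2\ge\alpha_jg_j.
\end{equation}
If $\alpha_j<1$, then also
\begin{equation}\label{eq:orth}
\ip{y-z_{j+1}}{u_j-z_{j+1}}=0.
\end{equation}

The next proof uses two classical devices. The first is that many orthogonal projections can turn a vector with little loss of length; see, e.g., \cite{KP}. The second is the zigzag of the Frank--Wolfe method near a face \cite{CC}. We must make the oracle select the desired projections in the right order, and make the procedure stop at the right moment.

\begin{lemma}\label{lem:steer}
Let $e\in\R^2$ be a unit vector, $\bar y\in\R^2\setminus\{e\}$, $0<\theta<1$ and $\lambda<\Phi(\bar y,\theta)$. There are a polygon $C\ni0$ and $\delta>0$ with the following property. If $L>1/\delta$, $\|x-e\|<\delta$ and $\|y-\bar y\|<\delta$, then $x\in LC$, and the point $\CondG(y,x,\theta\|y-x\|^2)$ computed on $LC$ has norm greater than $\lambda$.
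\end{lemma}

\begin{proof}
Let $a,b,h$ correspond to $\bar y$, and put $\varrho=\|e-\bar y\|$ and $\bar\varepsilon=\theta\varrho^2=h(h-b)$. Then $0<h-b<\varrho$. Choose orthonormal coordinates in which $\bar y=(-a,b)$ and $e=(e_1,e_2)$ with $e_1,e_2\ge0$. We take $e=(1,0)$ if $a>0$, and $e=(0,1)$ if $\bar y=0$. Once $C$ is fixed, all limits are taken as $L\to\infty$ and $(x,y)\to(e,\bar y)$.

\smallskip\noindent\emph{Case 1: $e_2<h$.}
Pick $\ell\in(0,h-b)$ such that $b+\ell>e_2$ and $\sqrt{a^2+(b+\ell)^2}>\lambda$. Write $\mathbf n(\varphi)=(\cos\varphi,\sin\varphi)$ and $e-\bar y=\varrho\,\mathbf n(\varphi_0)$. Since $e_1+a\ge0$ and $e_2-b<\varrho$, we may take $\varphi_0\in[-\pi/2,\pi/2)$. At $\varphi=\pi/2$, the point $\bar z=\bar y+\ell\,\mathbf n(\varphi)$ satisfies
\begin{equation}\label{eq:target}
\|\bar z\|>\lambda,\qquad \ip{\bar z-\bar y}{\bar z}<\bar\varepsilon,\qquad \varrho\cos(\varphi-\varphi_0)<\ell.
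\end{equation}
Fix $\varphi\in(\max\{0,\varphi_0\},\pi/2)$ for which these inequalities still hold.

There is a partition $\varphi_0<\varphi_1<\dots<\varphi_m=\varphi$, with increments below $\pi/2$, such that
\begin{equation}\label{eq:prod}
\varrho\prod_{i=1}^m\cos(\varphi_i-\varphi_{i-1})=\ell.
\end{equation}
Indeed, for large $m$ the uniform partition makes the left-hand side close to $\varrho>\ell$. Letting one increment approach $\min\{\pi/2,\varphi-\varphi_0\}$ makes it smaller than $\ell$, by \eqref{eq:target}. The admissible partitions with $m$ increments form a convex set, so the value $\ell$ is attained.

Put $n_i=\mathbf n(\varphi_i)$ and $d_i=\mathbf n(\varphi_i+\pi/2)$, and let $e'$ be a unit vector orthogonal to $e$. Define
\[
C=\conv\{0,\ \eta d_1,\ \eta^2d_2,\ \dots,\ \eta^md_m,\ \eta^{m+1}(e+\eta e'),\ \eta^{m+1}(e-\eta e')\}.
\]
The number $-\ip{n_j}{d_i}=\sin(\varphi_i-\varphi_j)$ has the sign of $i-j$, and $\ip{n_m}e>0$. We can therefore fix $\eta>0$ so small that $\ip{n_m}{e\pm\eta e'}>0$ and, for $0\le j<m$, the form $-\ip{n_j}{\cdot}$ is maximized on $C$ only at $\eta^{j+1}d_{j+1}$. The last two generators of $C$ ensure that eventually $x\in LC$.

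We claim that, for $0\le j\le m$,
\[
z_{j+1}-y\ \longrightarrow\ \varrho\Big(\prod_{i=1}^j\cos(\varphi_i-\varphi_{i-1})\Big)n_j.
\]
This is clear for $j=0$. Suppose that it holds for some $j<m$. Then the oracle eventually returns $L\eta^{j+1}d_{j+1}$ at $z_{j+1}$. The gap is of order $L$, so the procedure continues, with a step size of order $1/L$. The new residual is the component of $z_{j+1}-y$ orthogonal to the search direction, and that direction tends to $d_{j+1}$. This proves the claim.

By \eqref{eq:prod}, $z:=z_{m+1}$ tends to $\bar z$. Consider $\ip{z-y}{z-u}$ as $u$ ranges over the generators of $LC$. It vanishes at $L\eta^md_m$ by \eqref{eq:orth}. It tends to $-\infty$ at the other nonzero generators, since they have positive inner product with $n_m$. At $u=0$ its limit is less than $\bar\varepsilon$, by \eqref{eq:target}. So the procedure eventually returns $z$, and $\|z\|>\lambda$.

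\smallskip\noindent\emph{Case 2: $e_2\ge h$.}
Here $a=0$ and $\Phi(\bar y,\theta)=h$. Choose $h_1,h_2$ and $\eta>0$ with
\[
\max\{\lambda,b\}<h_1<h_2<h,\qquad (1+\eta)h_2(h_2-b)<\bar\varepsilon.
\]
Let $C$ be the triangle with vertices $u^+=(1,0)$, $u^-=(-\eta,0)$ and $(0,1)$. Since $e_2>0$, eventually $x\in LC$.

Write an inner iterate as $z=(\xi,\zeta)$. These iterates are uniformly bounded by \eqref{eq:descent}, and initially $\zeta>h_2$. While $\zeta>h_1$, the second coordinate of $y-z$ is negative, so the oracle returns $Lu^+$ or $Lu^-$. Each step then has size $O(1/L)$ and lowers $\zeta$ by $O(1/L)$. By \eqref{eq:orth}, the steps alternate between the two vertices, and after each step the first coordinate of $z-y$ is $O(1/L)$.

After a step towards $Lu^+$, the relation $u^-=-\eta u^+$ and \eqref{eq:orth} give
\[
\ip{z-y}{z-Lu^-}=(1+\eta)\ip{z-y}z=(1+\eta)\zeta(\zeta-b)+o(1).
\]
If $h_1<\zeta\le h_2$, the stopping test is thus eventually satisfied. So the procedure makes at most one further step once $\zeta\le h_2$, and its output has $\zeta>h_1>\lambda$.
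\end{proof}

\begin{lemma}\label{lem:F}
Suppose that $f''$ is continuous and positive on $(0,R)$. Let $t\in(0,\nu)$, and let $w$ satisfy the inequality in \eqref{eq:W} strictly. There is a smooth $F:\R^n\to\R^n$ satisfying \eqref{eq:maj}, with $F(0)=0$, $F'(0)=I$ and $e-F'(te)^{-1}F(te)/t=w$.
\end{lemma}

\begin{proof}
If $w=0$, take $F(x)=x$. Otherwise choose a unit vector $e'\perp e$ with $w\in\operatorname{span}\{e,e'\}$. By assumption, $\|w\|<\int_0^t\|(r/t)e-w\|f''(r)\,dr$. Hence there are $\beta<1$ and a smooth function $g=g_1e+g_2e'$, compactly supported in $(0,t)$, such that
\begin{equation}\label{eq:g}
\|g(r)\|\le\beta f''(r),\qquad \int_0^t\ip{g(r)}{(r/t)e-w}\,dr=\|w\|.
\end{equation}
Let $A_i(r)=\int_0^rg_i$. On the unit sphere, define $\psi(u)=\eta\sin(\ip u{e'}/\eta)$. Its tangential gradient satisfies $\|\nabla\psi\|\le1$ and $\nabla\psi(e)=e'$, while $|\psi|\le\eta$ and $\psi(e)=0$. For $r\ge0$ and $\|u\|=1$, put
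\[
\phi(ru)=\int_0^rA_1+rA_2(r)\psi(u),\qquad F(x)=x+\phi(x)\frac{w}{\|w\|}.
\]
The function $\phi$ is smooth and vanishes near $0$, and
\[
\frac{d}{dr}\nabla\phi(ru)=g_1(r)u+g_2(r)\nabla\psi(u)+\big(2g_2(r)+rg_2'(r)\big)\psi(u)u.
\]
As $u\perp\nabla\psi(u)$, the sum of the first two terms has norm at most $\beta f''(r)$. For small $\eta$, the third has norm at most $(1-\beta)f''(r)$, because $g$ has compact support. Integration in $r$ gives \eqref{eq:maj}. For $u=e$ the derivative equals $g(r)$, so \eqref{eq:g} says that $w$ solves \eqref{eq:w}. Lemma~\ref{lem:step} completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:low}]
a) Let $F(x)=x$, and let $\bar y\in Y_0$ attain $Q(0,\theta)$. Work in a two-dimensional subspace containing $e$ and $\bar y$. Take $C$ and $\delta$ from Lemma~\ref{lem:steer}, for a positive level $\lambda'\in(\lambda,Q(0,\theta))$. Let $U_k$ be the rotation of this subspace with $U_ke=x_k/t_k$. By Lemma~\ref{lem:step}, $y_k=t_kU_ky$ is allowed for every $y\in Y_0$ in the subspace.

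Call $x_k$ \emph{aligned} if $0<t_k<\delta$ and $\|x_k/t_k-e\|<\delta$. At an aligned iterate, the choice $y_k=t_kU_k\bar y$, $\theta_k=\theta$ gives $t_{k+1}>\lambda't_k$, by Lemma~\ref{lem:steer} with $L=1/t_k$. Call such an iteration \emph{slow}. By \eqref{eq:descent}, it also satisfies $t_{k+1}\le3t_k$. It suffices to find a convergent run with infinitely many slow iterations.

If $q=0$, then $\bar y=0$, $e=(0,1)$ and we are in Case~2 of the lemma. By Lemma~\ref{lem:test}, a slow iteration has $t_{k+1}\le\sqrt\theta\,t_k$, so it makes at least one inner step. Hence $x_{k+1}/t_k$ has first coordinate $O(t_k)$ and second coordinate greater than $h_1$. Starting from $x_0=t_0e$ with $t_0$ small, all iterates are therefore aligned and all iterations are slow.

If $q>0$, then $Y_0$ contains a neighbourhood of $\mu e$, where $\mu=\max\{\vartheta,\omega_2\}/2\in(0,1/2)$. Near $0$, the polygon $C$ coincides with a convex cone whose interior contains $e$. So from any small $x_k\ne0$ we may take $y_k\in C$ of norm $\mu t_k$, with its direction turned towards $e$ by a fixed small angle, or equal to $e$ if that is closer. The stopping test at $u=y_k$ gives $\|x_{k+1}-y_k\|^2\le\theta_k\|s_k\|^2$. With small positive tolerances, such iterations at least halve the error, and they produce aligned iterates after finitely many steps. Start from a small aligned point, and insert enough of them, at least two, after each slow iteration. The resulting run converges to $0$.

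Finally, the computation at the start of the proof of Theorem~\ref{th:up} shows that $Q(0,\theta)>1$ when $\theta>\theta_*$.

b) The relations \eqref{eq:Y} are preserved when one similarity, that is, one positive multiple of an orthogonal matrix, is applied to $e-w$, $p$ and $v$. Since $df'(\tau t)$ has mass less than one, $w\in W_t$ implies that $\beta w$ satisfies \eqref{eq:W} strictly for $0\le\beta<1$. Using similarities close to $I$, we thus find $\bar y\in Y_t$ with $\Phi(\bar y,\theta)>\lambda$ that arises from a vector $w$ satisfying \eqref{eq:W} strictly.

Take $F$ from Lemma~\ref{lem:F} and $x_0=te$. By Lemma~\ref{lem:step}, $y_0=t\bar y$ is allowed. Let the constraint set be $tLC$, with $C$ from Lemma~\ref{lem:steer} and $L$ large. Then $t_1>\lambda t$.

c) We have $df'(\tau t)=tf''(\tau t)\,d\tau$, and this density increases strictly with $t$. Hence $W_{t'}\subset\operatorname{int}W_t$ for $0\le t'<t<\nu$. By the invariance under similarities, $Y_{t'}\subset\operatorname{int}Y_t$. Moving $y$ orthogonally away from the line $\R e$ strictly increases $\Phi(y,\theta)$, so $Q(t',\theta)<Q(t,\theta)$. If $t>\rho_*(\theta)$, then $Q(t',\theta)\ge1$ for some $t'<t$. Thus $Q(t,\theta)>1$, and b) applies with $\lambda=1$.
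\end{proof}

\section{Proof of Theorem~\ref{th:conv}}\label{sec:conv}

Part a) rests on a property that the stopping test does not record: every inner step was taken at a gap larger than the final one. This links consecutive outer iterations. Write
\[
d_k=x_{k+1}-x_k,\qquad E_k=\|x_k-y_k\|^2-\|x_{k+1}-y_k\|^2,\qquad G_{k+1}=\max_{u\in C}\ip{x_{k+1}-y_k}{x_{k+1}-u},
\]
so that $0\le G_{k+1}\le\theta_k\|s_k\|^2$.

\begin{lemma}\label{lem:link}
For $k\ge1$, we have $-\ip{x_k-y_{k-1}}{d_k}\le E_k+(G_k-G_{k+1})_+$.
\end{lemma}

\begin{proof}
Let $\alpha_j$ be the step sizes used in the call that produces $x_{k+1}$, and put $\beta=1-\prod_j(1-\alpha_j)$. Then $0\le\beta\le\min\{1,\sum_j\alpha_j\}$, and $d_k=\beta(u-x_k)$ for some $u\in C$. Each of these steps has $g_j>\theta_k\|s_k\|^2\ge G_{k+1}$, so \eqref{eq:descent} gives $\beta G_{k+1}\le E_k$. Therefore
\[
-\ip{x_k-y_{k-1}}{d_k}\le\beta G_k\le E_k+(G_k-G_{k+1})_+.\qedhere
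\]
\end{proof}

\begin{lemma}\label{lem:sum}
Let $0<\bar q\le1/35$ and $\theta<1/(1+\bar q)$. There is $\Gamma=\Gamma(\bar q,\theta)\ge1$ such that, whenever $\|y_k\|\le\bar q\,t_k$ and $\theta_k\le\theta$ for $0\le k\le K$, we have $\sum_{k=0}^{K+1}t_k^2\le\Gamma t_0^2$.
\end{lemma}

\begin{proof}
In this proof we write $q$ for $\bar q$. Put $\delta=1/(1+q)-\theta$ and
\[
D_k=t_k^2-t_{k+1}^2,\quad w_k=y_k+qx_k,\quad m_k=\ip{w_k}{x_k},\quad N_k=m_k+\ip{w_k}{d_k}+\tfrac q2\|d_k\|^2.
\]
The hypothesis $\|y_k\|\le qt_k$ gives
\begin{equation}\label{eq:basic}
\|w_k\|^2\le2qm_k,\qquad \|w_k+qd_k\|^2\le2qN_k,\qquad \|s_k\|^2\le(1+q)^2t_k^2-2m_k.
\end{equation}
In particular $m_k,N_k\ge0$. Young's inequality gives $\ip{w_k}{d_k}\le\frac25m_k+\frac54q\|d_k\|^2$, whence
\begin{equation}\label{eq:young}
N_k\le\tfrac75m_k+\tfrac74q\|d_k\|^2.
\end{equation}
Using $2\ip{x_k}{d_k}=-D_k-\|d_k\|^2$, we find
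\begin{equation}\label{eq:ident}
\ip{x_{k+1}-y_k}{x_{k+1}}=(1+q)t_k^2-(1+\tfrac q2)D_k-N_k,\qquad E_k=(1+q)D_k+2(N_k-m_k).
\end{equation}

We first use the stopping test. Since $0\in C$, relations \eqref{eq:basic} and \eqref{eq:ident} yield
\begin{equation}\label{eq:G}
(1+q)t_k^2-(1+\tfrac q2)D_k-N_k\ \le\ G_{k+1}\ \le\ (1+q)t_k^2-\frac{2m_k}{1+q}-\delta\|s_k\|^2.
\end{equation}
Thus
\begin{equation}\label{eq:m}
0\le\frac{2m_k}{1+q}\le(1+\tfrac q2)D_k+N_k-\delta\|s_k\|^2.
\end{equation}
Insert this into \eqref{eq:young}. As $q\le1/35$ gives $7(1+q)/10\le18/25$ and $25q/4\le5/28$, we obtain
\begin{equation}\label{eq:A}
N_k+\tfrac{18}7\delta\|s_k\|^2\le\tfrac5{28}\|d_k\|^2+\tfrac{18}7(1+\tfrac q2)D_k.
\end{equation}

Next, for $1\le k\le K$, we estimate the three terms of Lemma~\ref{lem:link}. By \eqref{eq:m}, $-D_{k-1}\le N_{k-1}$. So \eqref{eq:G} gives $G_{k+1}-G_k\le N_{k-1}-\frac q2D_{k-1}\le(1+\frac q2)N_{k-1}$, and consequently
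\[
(G_k-G_{k+1})_+\le G_k-G_{k+1}+(1+\tfrac q2)N_{k-1}.
\]
By \eqref{eq:young} and \eqref{eq:ident},
\[
E_k\le(1+q)D_k+\tfrac47N_k+\tfrac52q\|d_k\|^2.
\]
Finally, $x_k-y_{k-1}=(1+q)x_k-(w_{k-1}+qd_{k-1})$. Hence \eqref{eq:basic} and Young's inequality give
\[
-\ip{x_k-y_{k-1}}{d_k}\ge\tfrac{1+q}2(D_k+\|d_k\|^2)-\tfrac27N_{k-1}-\tfrac74q\|d_k\|^2.
\]
Since $\frac12-\frac{15}4q\ge\frac{11}{28}$, Lemma~\ref{lem:link} now implies
\begin{equation}\label{eq:B}
\tfrac{11}{28}\|d_k\|^2\le\tfrac{1+q}2D_k+G_k-G_{k+1}+\tfrac47N_k+(\tfrac97+\tfrac q2)N_{k-1}.
\end{equation}

Let $X=\sum_{k=0}^K\|d_k\|^2$ and $Z=\sum_{k=0}^KN_k$. By \eqref{eq:descent}, $t_{k+1}\le(1+2q)t_k$. In particular $t_1^2$, $\|d_0\|^2$ and $G_1$ are bounded by absolute multiples of $t_0^2$. Summing \eqref{eq:B} and \eqref{eq:A}, we obtain, with an absolute constant $c_0$,
\[
\tfrac{11}{28}X\le2Z+c_0t_0^2,\qquad Z+\tfrac{18}7\delta\sum_{k=0}^K\|s_k\|^2\le\tfrac5{28}X+3t_0^2.
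\]
Hence $X\le28(c_0+6)t_0^2$, and $\delta\sum_{k=0}^K\|s_k\|^2$ is at most an absolute multiple of $t_0^2$. The lemma follows from $\|s_k\|\ge(1-q)t_k$ and $t_{K+1}\le(1+2q)t_K$.
\end{proof}

For part c) we need to locate the minimizer in \eqref{eq:formula}.

\begin{lemma}\label{lem:min}
Let $3/5\le q<1$, and let $a$ attain the minimum in \eqref{eq:formula}. Put $b=\sqrt{q^2-a^2}$, $c=\sqrt{1-a^2}$ and $\varepsilon=c(c-b)$. Then $\varepsilon<a$.
\end{lemma}

\begin{proof}
The quotient to be minimized is $\varepsilon/S$, where $S=1+2a+q^2$. The derivative $d\varepsilon/da=a(c-b)^2/(bc)$ vanishes at $a=0$ and tends to $+\infty$ as $a\to q$. So the minimizer is interior and satisfies $aS(c-b)=2bc^2$. This gives
\[
b=\frac{aSc}{aS+2c^2},\qquad \varepsilon=\frac{2c^4}{aS+2c^2}.
\]
By the arithmetic--geometric mean inequality, $b^2\le aS/8$, that is, $(8-a)q^2\le10a^2+a$. If $a\le0.47$, the left-hand side exceeds $2.71$ and the right-hand side is below $2.68$. Hence $a>0.47$, so $c^2<0.78$ and $aS>1.08$. It follows that
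\[
\varepsilon<\frac{2(0.78)^2}{1.08+1.56}<0.47<a.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:conv}]
a) Choose $\bar q\in(q,1/35]$ with $\theta<1/(1+\bar q)$. By \eqref{eq:Ybound} and Lemma~\ref{lem:step}, there is $\sigma'\in(0,\min\{\kappa,\nu\})$ such that $0<t_k<\sigma'$ implies $F(x_k)\ne0$ and $\|y_k\|\le\bar q\,t_k$. Let $\sigma=\sigma'/\sqrt\Gamma$. If $t_0<\sigma$, Lemma~\ref{lem:sum} and induction show that $t_k<\sigma'$ for all $k$.

Applied from any index $j$, the lemma gives $S_j:=\sum_{k\ge j}t_k^2\le\Gamma t_j^2$. Hence $S_{j+1}\le(1-1/\Gamma)S_j$, and $t_j^2\le\Gamma(1-1/\Gamma)^jt_0^2$.

b) The choice $y_k=-qx_k$ is allowed. The first gap is then $(1+q)t_k^2=\theta_k\|s_k\|^2$, so $x_{k+1}=x_k$.

c) By scaling we may take $t=1$. Use the notation of Lemma~\ref{lem:min}, and put $\gamma=a-\varepsilon>0$. Define
\begin{gather*}
x=(1,0,0),\qquad y=(-a,b,0),\qquad z=(-a,c,0),\qquad v=(0,0,\sqrt\gamma),\\
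U=x+3(z+v),\qquad U'=z+3(x+v),\qquad C=\conv\{0,x,z,U,U'\}.
\end{gather*}
Since $\|x\|=1$ and $\|y\|=q$, the point $y$ is allowed at $x$. Moreover, $\theta_*\|y-x\|^2=\varepsilon<1$. We have $\ip xz=\ip xy=-a$ and $\ip yz=1-\varepsilon$. The values of $\ip{y-z_j}{u}$ at the five generators are therefore as follows.
\[
\begin{array}{l|ccccc}
 & u=0 & u=x & u=z & u=U & u=U'\\ \hline
z_1=x & 0 & -1-a & 1+\gamma & 2+3\gamma-a & \gamma-2-3a\\
z_2=x+z+v & 0 & -1 & \gamma & -1 & -3-2\gamma\\
z_3=z & 0 & 0 & -\varepsilon & -3\varepsilon & -\varepsilon
\end{array}
\]
At $z_1$ the only maximizer is $U$. The gap is $3(1+\gamma)>\varepsilon$ and $\|U-z_1\|^2=9(1+\gamma)$, so $\alpha_1=1/3$ and the next point is $z_2$. At $z_2$ the only maximizer is $z$. The gap is $1+\gamma=\|z-z_2\|^2>\varepsilon$, so $\alpha_2=1$ and the next point is $z_3=z$. There the gap equals $\varepsilon$, and the procedure stops.

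Thus $\CondG(y,x,\theta_*\|y-x\|^2)=z$. The reflection that exchanges the unit vectors $x$ and $z$ fixes $v$ and preserves $C$. The reflected iteration therefore leads from $z$ back to $x$.
\end{proof}

\section*{Final remarks}

For $\omega_1\ge1$, the tolerance range for strictly decreasing errors and the asymptotic factor in Theorem~\ref{th:up} cannot be improved. The same holds for the radius of strict decrease under the H\"older and Smale majorants. Three questions are left open. First, for $1/35\le q<3/5$ we have only shown that the convergence threshold $\Theta$ lies between $\theta_*$ and $1/(1+q)$. Second, the polytope in Theorem~\ref{th:conv}~c) is scaled with the starting point, so the example excludes a radius independent of $C$ but not one that depends on $C$. Third, for $q>0$ the runs in Theorem~\ref{th:low}~a) use varying tolerances, and we have not determined the worst asymptotic factor for a constant tolerance.

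\end{document}
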